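# Random Masks Can Replace Environments in Sparse Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (SparseIRM) is analyzed with deterministic masks but trained with random ones. We ask whether this randomness changes what the method can identify. For the risk-variance (REx) penalty it does, once every keep probability is capped below one. Two generic environments then identify the causal predictor of a linear model, even when hidden confounding and changing spurious mechanisms occur together. With sparsity budget $K$ and penalty weight $\lambda$, the population squared error has exact order $1/K+\min\{1,K^2/\lambda^2\}$, however wide the network is. Without the cap, or with masks on neurons instead of weights, identification fails for every $\lambda$. We also prove a high-dimensional guarantee in the original SparseIRM model and a two-environment identification theorem for smooth nonlinear networks.

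## 1. Introduction

Invariant learning uses data from several environments to separate stable features from spurious ones (Peters et al., 2016; Arjovsky et al., 2019). REx (Krueger et al., 2021) does so by asking that the risks of the environments be equal. With two environments this is a single equation, which generally leaves a hypersurface of candidate predictors.

Zhou et al. (2022) proposed SparseIRM, which combines the IRMv1 or REx penalty with a global budget on the number of weights. Their paper contains two different optimization problems:

- Their theory concerns a deterministic mask whose size is the number of invariant features.
- Their algorithm minimizes the *expected* penalized loss under independent Bernoulli masks with trainable probabilities. It returns a sampled subnetwork.

The second problem is introduced as a tractable relaxation of the first. However, its penalty lies inside the expectation, so it asks many subnetworks to have equal risks at once. **Can these subnetworks supply the equations that would otherwise have to come from more environments?**

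We show that they can. Let $\Delta$ be the risk gap between two environments, and let $W$ be the random coefficient vector, with mean $w$. Heuristically,

$$\mathbb E\,\Delta(W)^2\approx\Delta(w)^2+\sum_j \operatorname{Var}(W_j)\,\big(\partial_j\Delta(w)\big)^2 .$$

If each weight is dropped with probability at least $\eta$, the budget forces $\operatorname{Var}(W_j)\ge\eta w_j^2/K$. Every feature in use therefore contributes one more equation. This expansion is not a proof, because the learner controls the noise and may put it on a few large weights. Our linear results allow every such choice.

Our contributions are as follows:

- We show that deterministic masks, uncapped masks and neuron-level masks fail at every penalty weight (Section 3).
- For capped weight-level masks, we prove identification from two generic environments, with matching upper and lower error bounds (Section 4.2).
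- We extend the analysis to far more features than samples, and to nonlinear networks (Sections 4.3 and 4.4).

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, and $e_j$ is a coordinate vector. A bare $\mathbb E$ averages over the mask, and $\mathbb E^e$ averages over environment $e$. Positive constants $c,C$ may change between lines. They may depend on the data distribution and on $\eta$, but never on the budget, penalty weight, width or sample size.

## 2. Related Work

### 2.1. Identification from invariance

Krueger et al. (2021) identify a linear causal model by risk equality, using three interventions on each covariate. NegDRO (Wang et al., 2024) uses risk equality under additive interventions and a heterogeneity condition. Rosenfeld et al. (2021) show that invariance objectives can fail when environments are few.

Other methods impose gradient conditions explicitly. Causal Dantzig (Rothenhäusler et al., 2019) permits confounding, but needs the inner product of *every* covariate with the noise to be invariant. EILLS (Fan et al., 2024) and CoCo (Yin et al., 2024) let spurious mechanisms change, but need the causal features to be uncorrelated with the noise. Zhang et al. (2026) combine coefficient and risk invariance in a subset search, and treat confounding with a different score.

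The equations that arise below combine the gradient differences of Causal Dantzig with the coefficient weighting of CoCo. Our contribution is to prove that masked REx enforces them, and how accurately, although its objective contains no gradient. The resulting guarantee covers models that violate the assumptions of Causal Dantzig, EILLS and CoCo simultaneously, and in which risk equality alone fails.

### 2.2. Sparsity and overparameterization

The Bernoulli relaxation is due to Zhou et al. (2021). Du and Banerjee (2025) give a corrected analysis of deterministic SparseIRM, and Feng et al. (2026) study sparse invariant generalized linear models. Wald et al. (2023) show that interpolation can preclude invariance. The effect of width that we find persists with infinite data.

### 2.3. Noise as a regularizer

It is classical that small noise induces derivative penalties (Bishop, 1995; Wager et al., 2013). Random weight masks are known as DropConnect (Wan et al., 2013). Cavazza et al. (2018) observed that width can cancel the regularizing effect of dropout. Comparing the risks of environments *near* a predictor is an idea of Koyama and Yamaguchi (2020), Parascandolo et al. (2021) and Zhang et al. (2021).

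## 3. Investigating Risk Equality with Two Environments

### 3.1. Preliminaries

Let $R^1,R^2$ be the squared-error risks of two environments, and put

$$R=\tfrac12(R^1+R^2),\qquad \Delta=\tfrac12(R^1-R^2).$$

The REx penalty is $\Delta^2$.

Consider a linear featurizer $\Phi\in\mathbb R^{M\times d}$ of width $M$, a mask $m$ of the same shape, and a head $v\in\mathbb R^M$. The prediction is

$$v^\top(m\circ\Phi)x=W^\top x,\qquad W_j=\sum_{k=1}^M a_{kj}m_{kj},\quad a_{kj}=v_k\Phi_{kj}. \tag{1}$$

The entries $m_{kj}\sim\operatorname{Bernoulli}(s_{kj})$ are independent. Up to normalization, problem (7) of Zhou et al. (2022) with the REx penalty is

$$\min_{a,s}\ \mathbb E\big[R(W)+\lambda\Delta(W)^2\big]\qquad\text{s.t.}\quad s_{kj}\in[0,1],\quad\sum_{k,j}s_{kj}\le K. \tag{2}$$

Their deterministic problem restricts $s$ to binary values. Throughout, $K\ge1$ and $\lambda>0$.

### 3.2. Analysis in a Linear Case

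**[Settings].** In both environments, $y=\gamma^\top x+\epsilon$, where $\gamma\ne0$ has unknown support $S$. Let $\Sigma^e=\mathbb E^e[xx^\top]\succ0$ and $h^e=\mathbb E^e[x\epsilon]$. We assume

$$\mathbb E^1\epsilon^2=\mathbb E^2\epsilon^2=\sigma^2,\qquad h^1_S=h^2_S. \tag{3}$$

For example, a hidden variable may affect both $x_S$ and $y$, while $x_S$ receives independent additive shifts. The remaining features may then be generated from $(x_S,y)$ in unrelated ways in the two environments.

With $u=w-\gamma$, $G=(\Sigma^1-\Sigma^2)/2$ and $b=h^2-h^1$, we have

$$R^e(w)=\sigma^2-2u^\top h^e+u^\top\Sigma^eu,\qquad \Delta(w)=b^\top u+u^\top Gu .$$

Since the algorithm returns a sampled network, we measure its error by

$$\operatorname{Err}=\mathbb E\|W-\gamma\|^2 .$$

**Proposition 1.** (Failure at Every Penalty Weight). *In each case below there is $c>0$, independent of $\lambda,K,M$, such that every network whose objective is within $c$ of the infimum has $\operatorname{Err}\ge c$.*

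*(a) The vectors $h^1,h^2$ are linearly independent, $K\ge|S|+2$, and we solve (2) or its deterministic version.*

*(b) The vectors $h^1,h^2,G\gamma$ are linearly independent, and the mask acts on neurons, so that $m_{kj}=m_k$. The keep probabilities may be constrained in any way.*

In (a), the learner turns the noise off. In (b), it moves along a symmetry of the penalty. Zhou et al. list weight-level sparsity as a computational limitation. Part (b) shows that the effect studied here is lost if it is replaced by neuron-level sparsity.

## 4. Sparse Risk Extrapolation with Capped Masks

### 4.1. Framework

Fix any $\eta\in(0,1)$ and add one constraint to (2):

$$s_{kj}\le1-\eta\qquad\text{for all }k,j. \tag{4}$$

All weights and probabilities remain trainable. A **solution** is a feasible network whose objective is within $1/K$ of the infimum.

With finite data, the objective uses the empirical functions $\hat R,\hat\Delta$. Let $\delta$ be the largest absolute error in an empirical second moment of $(x,y)$ in either environment. The population problem has $\delta=0$. For uniformly sub-Gaussian coordinates and $n\ge\log(2d/\beta)$ samples per environment, Bernstein's inequality gives $\delta\le C\sqrt{\log(2d/\beta)/n}$ with probability at least $1-\beta$.

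We call $w$ a **critical zero** if

$$\Delta(w)=0\qquad\text{and}\qquad w\circ\nabla\Delta(w)=0 .$$

By (3), $\gamma$ is a critical zero.

### 4.2. Understanding Random Masks through a Sharp Error Bound

**Assumption 1.** All entries and all principal minors of $G$ are nonzero, and $\gamma$ is the only critical zero.

**Proposition 2.** (Genericity). *Fix $\gamma,h^1,h^2,\Sigma^1$ as in Section 3.2. Assumption 1 holds for Lebesgue-almost every $\Sigma^2$.*

The next assumption is needed only for the rate.

**Assumption 2.** $S\ne\{1,\dots,d\}$, and $h^1_j\ne h^2_j$ for every $j\notin S$.

**Theorem 1.** *Let Assumption 1 hold, let $K\le(1-\eta)Md$, and put $\rho=K/\lambda$.*

*(a) If $\delta=0$, then $\operatorname{Err}\to0$ along every sequence of solutions with $K\to\infty$ and $\rho\to0$.*

*(b) If Assumption 2 holds, $K\ge C$ and $\delta\le c$, then every solution satisfies*
$$\operatorname{Err}\le C\Big(\frac1K+\min\{1,\rho^2\}+\delta^2\Big).$$

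*(c) If $\delta=0$ and $h^1,h^2$ are linearly independent, then every solution satisfies*
$$\operatorname{Err}\ge c\Big(\frac1K+\min\{1,\rho^2\}\Big).$$

The restriction $K\le(1-\eta)Md$ loses nothing, since at equality the budget already follows from the cap. Part (b) gives the parametric rate $1/n$ when $K\ge n$ and $\lambda\ge K\sqrt n$. Part (a) also applies to dense $\gamma$, so the budget does not work by limiting the number of features.

Parts (b) and (c) immediately give the following.

**Corollary 1.** (Budget and Width). *Under the hypotheses of (b) and (c), solutions converge to $\gamma$ in mean square if and only if $K\to\infty$ and $K/\lambda\to0$. The best budget has order $\lambda^{2/3}$. If the budget is removed and the cap is kept, then*
$$\operatorname{Err}\asymp\frac1M+\min\Big\{1,\frac{M^2}{\lambda^2}\Big\}.$$

A wide network can average the mask noise away and thereby lose identification, even with infinite data. The budget prevents this at every width.

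### 4.3. Many Random Features

We next treat the model of Zhou et al. (2022), where $G$ is singular and Assumption 1 fails.

**[Settings].** Let $x=(x_{inv},x_s,x_r)$, with

$$y=\gamma_{inv}^\top x_{inv}+\epsilon,\qquad x_s=y\mathbf 1+\alpha^e\circ\epsilon_s,\qquad x_r=\epsilon_r .$$

The variables $x_{inv},\epsilon,\epsilon_s,\epsilon_r$ are independent and centered, with laws that do not depend on $e$. The first has nonsingular covariance, the second has variance $\sigma^2>0$, and the last two have identity covariance. Assume that every $\alpha_j^e$ is nonzero and that

$$g_j=\tfrac12\big((\alpha^1_j)^2-(\alpha^2_j)^2\big)\ne0 .$$

Write $\gamma=(\gamma_{inv},0,0)$ and $d_0=d_{inv}+d_s$. Let $w_s$ be the spurious block of $\mathbb EW$.

**Theorem 2.** *Suppose $K\le(1-\eta)Md_0$, $\rho=K/\lambda\le1$, $K\delta\le c$ and $\lambda\delta^2\le1$. Every solution satisfies*
$$\operatorname{Err}+\|w_s\|\le C\big(K^{-1}+\rho^{1/3}+\lambda\delta^2\big),$$
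*with constants independent of the number $d_r$ of random features.*

*If $\delta=0$ and the $g_j$ take both signs, then also $\|w_s\|\ge c\rho^{1/3}-C/K$. In this case, removing the cap gives $\|w_s\|\ge c-C/K$ for every $\lambda$ and every $K\ge d_{inv}+2$.*

For sub-Gaussian data, any fixed accuracy therefore needs only $O(\log d_r)$ samples. The budget need not be matched to $d_{inv}$.

### 4.4. Nonlinear Networks

**[Settings].** Let the input space $\mathcal X\subset\mathbb R^d$ be compact and connected. Let $f_\theta(x)$ be smooth in $\theta\in\mathbb R^p$, with all $\theta$-derivatives jointly continuous in $(\theta,x)$. Assume that $f$ and its first two $\theta$-derivatives grow at most polynomially in $\theta$, uniformly in $x$. Networks of any depth with tanh or softplus activations qualify.

Suppose $y=f_{\theta^*}(x)+\epsilon$, with $\mathbb E^e[\epsilon\mid x_S]=0$ and $\mathbb E^e\epsilon^2=\sigma^2$. Assume that $f_\theta$ depends only on $x_S$ whenever $\operatorname{supp}\theta\subseteq\operatorname{supp}\theta^*$. For a network, it suffices that $\theta^*$ has no connections from the other inputs.

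We give each parameter $M$ masked copies, so the network is $f_W$ with $W_j=\sum_k a_{kj}m_{kj}$. Equivalently, each masked layer receives $M$ copies of its input. Fix $B>\|\theta^*\|_1$. We solve the population problem (2), (4) with $K\le(1-\eta)M$ and the further constraint $|a_{kj}|\le B/K$.

Call the two environments **identifying** if $f_\theta-f_{\theta^*}$ is constant on $\mathcal X$ for every critical zero $\theta$.

**Theorem 3.** *(a) If the environments are identifying, every sequence of solutions with $K/\lambda\to0$ and $\lambda/K^2\to0$ satisfies*
$$\mathbb E\sup_{x\in\mathcal X}|f_W(x)-f_{\theta^*}(x)|^2\to0 .$$

*(b) Start from any two environments in this model, and fix $\tau\in(0,1)$. Let $(x^l)_{l\ge1}$ be dense in $\mathcal X$, and let $Q_l$ be uniform on the two points $(x^l,f_{\theta^*}(x^l)\pm\sigma)$. Draw $t_l$ independently and uniformly from $[0,\tau2^{-l}]$. Replace the law $\mathbb P^2$ of the second environment by*
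$$\Big(1-\sum_lt_l\Big)\mathbb P^2+\sum_lt_lQ_l .$$
*The new pair remains in the model and is almost surely identifying.*

Thus any failure of identification is removed by an arbitrarily small perturbation. The failure of unmasked REx is stable under the same perturbation. If $\nabla R^1(\theta^*)$ and $\nabla R^2(\theta^*)$ are linearly independent, the inverse function theorem gives predictors with $R^1=R^2<\sigma^2$. The perturbation only rescales the second gradient, so such predictors still exist.

## 5. Limitations

Our results concern approximate global minimizers of the REx objective. They do not cover training dynamics or the IRMv1 penalty. The cap is absent from the original algorithm, and we do not claim to explain its experimental results. The constants in Theorem 1 can be large near nongeneric instances. Theorem 3 is a population statement without a rate, and it requires replicated parameters and small weights. We report no experiments.

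## 6. Conclusion

Once keep probabilities are capped, the random masks in SparseIRM make REx test one equation for each parameter in use. Two generic environments then suffice. The sparsity budget keeps this test effective by preventing a wide network from averaging the noise away.

# Supplemental Material

Section A.1 collects facts about masks. Sections A.2 and A.3 prove the propositions, and Sections A.4 to A.6 prove the theorems.

## A. Proofs

### A.1. Basics

Consider a network satisfying the budget and the cap. Index its weights by $i=(k,j)$, and write $j(i)=j$. Put

$$w=\mathbb EW,\qquad \nu_i=s_i(1-s_i)a_i^2,\qquad V_j=\sum_{i:\,j(i)=j}\nu_i=\operatorname{Var}(W_j),\qquad V=\sum_jV_j .$$

In the linear models, $\operatorname{Err}=\|w-\gamma\|^2+V$.

Since $\sum_is_i/(1-s_i)\le K/\eta$, Cauchy–Schwarz gives, for any real numbers $z_i$,

$$\Big(\sum_is_i|a_iz_i|\Big)^2\le\frac K\eta\sum_i\nu_iz_i^2. \tag{5}$$

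In particular,

$$\|w\|_1^2\le KV/\eta,\qquad w_j^2\le KV_j/\eta. \tag{6}$$

To *delete* a weight is to set its keep probability to zero. The result $W'$ is feasible. Its law is that of $W$ conditioned on an event of probability at least $\eta$. Hence, for any function $q$,

$$\mathbb E\,q(W')^2\le\eta^{-1}\,\mathbb E\,q(W)^2. \tag{7}$$

Primed quantities will refer to $W'$.

The next lemma uses the biased Fourier expansion (O'Donnell, 2014).

**Lemma 1.** *Let $q$ be a quadratic polynomial with Hessian $2Q$. Put $P=\mathbb E\,q(W)^2$ and*
$$z_i=\partial_{j(i)}q(w)+Q_{j(i)j(i)}\,a_i(1-2s_i).$$
*Then*
$$P=\Big(q(w)+\sum_jQ_{jj}V_j\Big)^2+\sum_i\nu_iz_i^2+2\sum_{i\ne i'}Q_{j(i)j(i')}^2\,\nu_i\nu_{i'}. \tag{8}$$
*Consequently,*
$$|q(w)|\le\sqrt P+\|Q\|V,\qquad |w_j\,\partial_jq(w)|\le\sqrt{KP/\eta}+|Q_{jj}|V_j/\eta. \tag{9}$$

*Proof.* Let $\xi_i=m_i-s_i$, so that $\xi_i^2=s_i(1-s_i)+(1-2s_i)\xi_i$. Expanding around $w$ gives

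$$q(W)=q(w)+\sum_jQ_{jj}V_j+\sum_ia_iz_i\xi_i+2\sum_{i<i'}Q_{j(i)j(i')}a_ia_{i'}\xi_i\xi_{i'} .$$

The functions $1$, $\xi_i$ and $\xi_i\xi_{i'}$ are orthogonal. This proves (8) and the first bound in (9).

For the second bound, sum over the weights of coordinate $j$:

$$w_j\,\partial_jq(w)=\sum_is_ia_iz_i-Q_{jj}\sum_is_ia_i^2(1-2s_i).$$

Bound the first sum by (5) and (8), and the second by $s_ia_i^2\le\nu_i/\eta$. ∎

**Lemma 2.** *Let $K\le(1-\eta)Md$. The **spread network** at $w$, given by $s_{kj}=K/(Md)$ and $a_{kj}=dw_j/K$, is feasible and has mean $w$. Uniformly over bounded $w$ and quadratics $q$ with bounded coefficients,*

$$|\mathbb E\,q(W)-q(w)|\le \frac CK,\qquad \mathbb E\,q(W)^2\le C\Big(q(w)^2+\frac{\|w\circ\nabla q(w)\|^2}{K}+\frac1{K^2}\Big).$$

*Proof.* We have $V_j\le dw_j^2/K$ and $|a_i|\le C/K$. Substitute these into $\mathbb E\,q(W)=q(w)+\sum_jQ_{jj}V_j$ and into (8). ∎

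### A.2. Proof of Proposition 1

**(a)** We have $\nabla R^e(\gamma)=-2h^e$. Choose two coordinates on which these gradients are linearly independent. The inverse function theorem gives $t_0>0$ and points $w^{(t)}$, differing from $\gamma$ only in those coordinates, such that

$$R^1(w^{(t)})=R^2(w^{(t)})=\sigma^2-t,\qquad\|w^{(t)}-\gamma\|\le Ct\qquad(0\le t\le t_0). \tag{10}$$

A deterministic mask with at most $|S|+2$ ones realizes $w^{(t_0)}$, with objective $\sigma^2-t_0$. Every network within $t_0/2$ of the infimum therefore has $\mathbb ER(W)\le\sigma^2-t_0/2$. By convexity,

$$\mathbb ER(W)\ge R(w)\ge\sigma^2-C\|w-\gamma\|. \tag{11}$$

Hence $\operatorname{Err}\ge c$.

**(b)** Write $\nabla\Delta(z)=2Gz+\ell$, where $\ell=b-2G\gamma$. Since $\nabla R(\gamma)=-(h^1+h^2)$, the vectors $\nabla R(\gamma),G\gamma,\ell$ are linearly independent. Choose $p_1$ and $p_2$ whose inner products with these three vectors are $(1,0,0)$ and $(0,1,0)$, respectively. Put

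$$\Omega=p_2p_1^\top-p_1p_2^\top .$$

This matrix is skew-symmetric and $\Omega\ell=0$. Thus $\nabla\Delta(z)^\top\Omega Gz=0$ for every $z$, so the linear maps $T_t=\exp(t\Omega G)$ preserve $\Delta$. Also $\nabla R(\gamma)^\top\Omega G\gamma=-1$. We may therefore fix a small $t>0$ such that $T=T_t$ satisfies $\kappa:=R(\gamma)-R(T\gamma)>0$.

With neuron masks, replacing $\Phi$ by $\Phi T^\top$ replaces $W$ by $TW$. The penalty and the keep probabilities are unchanged. As $R-R\circ T$ is quadratic, the objective decreases by

$$\mathbb E[R(W)-R(TW)]\ge\kappa-C\big(\sqrt{\operatorname{Err}}+\operatorname{Err}\big).$$

If $\operatorname{Err}$ is below a small constant, the original network is more than $\kappa/2$ above the infimum. ∎

### A.3. Proof of Proposition 2

Vary $G$, which is an affine function of $\Sigma^2$. Outside a null set, all its entries and principal minors are nonzero. For each $A\subseteq\{1,\dots,d\}$, the restriction of $\Delta$ to the coordinate subspace $\mathbb R^A$ then has exactly one stationary point. For $A=\varnothing$ this point is $0$. Any critical zero with support $A$ must be this point.

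Suppose there is $j\in S\setminus A$. On $\mathbb R^A$, the entry $G_{jj}$ affects $\Delta$ only through the additive constant $G_{jj}\gamma_j^2$. With the other entries fixed, the stationary value vanishes for at most one value of $G_{jj}$. By Fubini's theorem, this is a null event.

Suppose instead that $A\supseteq S$. The stationary point has $u_A=-\frac12G_{AA}^{-1}b_A$ and value $-\frac14b_A^\top G_{AA}^{-1}b_A$. If $b_A=0$, the point is $\gamma$. Otherwise the value is a rational function of $G$ that is nonzero at $G=I$, so it vanishes only on a null set.

There are finitely many sets $A$, which completes the proof. ∎

### A.4. Proof of Theorem 1

#### A.4.1. Technical lemmas

Define $H(w)=|\Delta(w)|+\|w\circ\nabla\Delta(w)\|_1$, and define $\hat H$ in the same way from $\hat\Delta$. Write $P=\mathbb E\,\hat\Delta(W)^2$, and let $2\hat G$ be the Hessian of $\hat\Delta$.

**Lemma 3.** *Under Assumption 1, $H(w)\to0$ implies $w\to\gamma$. If Assumption 2 also holds, $\delta\le c$ and $\hat H(w)\le1$, then*
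$$\|w-\gamma\|\le C\big(\hat H(w)+\delta\big).$$

*Proof.* If $w\circ Gw=0$ and $A=\operatorname{supp}w$, then $G_{AA}w_A=0$, so $w=0$. By homogeneity and compactness of the sphere, $\|w\circ Gw\|_1\ge c\|w\|^2$. Hence $H(w)\ge c\|w\|^2-C$. Since $H$ is continuous and vanishes only at $\gamma$, the first claim follows.

Next, $|\hat H(w)-H(w)|\le C\delta(1+\|w\|^2)$. For small $\delta$, the condition $\hat H(w)\le1$ therefore confines $w$ to a fixed ball. On that ball, $H\le\hat H+C\delta$.

The Jacobian of $w\mapsto w\circ\nabla\Delta(w)$ at $\gamma$ is $\operatorname{diag}(b)+2\operatorname{diag}(\gamma)G$. It is block triangular, with diagonal blocks $2\operatorname{diag}(\gamma_S)G_{SS}$ and $\operatorname{diag}(b_{S^c})$. Both are invertible. Thus $\|w-\gamma\|\le CH(w)$ near $\gamma$, and compactness extends this bound to the whole ball. ∎

The following lemma is the main step. It places no restriction on the sizes of individual weights.

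**Lemma 4.** (The Penalty Certifies the Error). *Under Assumption 1 with $\delta=0$, $KP\to0$ implies $\operatorname{Err}\to0$. Under Assumptions 1 and 2, if $KP\le c$ and $\delta\le c$, then*
$$\operatorname{Err}\le C(KP+\delta^2).$$

*Proof.* Delete a weight $*$ whose variance $\nu_*$ is largest, so that $V'=V-\nu_*$. For small $\delta$, all entries of $\hat G$ are bounded away from zero. The last term of (8) then gives

$$P\ge c\sum_i\nu_i(V-\nu_i)\ge cVV'. \tag{12}$$

In particular, $V'\le C\sqrt P$. Applying (9) to $W'$ and using (7), we obtain

$$\hat H(w')\le C\sqrt{KP}.$$

By Lemma 3, $w'\to\gamma$ in the first case, and $\|w'-\gamma\|\le C(\sqrt{KP}+\delta)$ in the second. In either case we may assume $\|w'\|\ge\|\gamma\|/2$.

Now (6) gives $V'\ge c/K$. Returning to (12), we get $V\le CKP$. Finally,

$$\|w-w'\|^2=s_*^2a_*^2\le V/\eta .$$

Hence $\operatorname{Err}\le2\|w'-\gamma\|^2+CKP$, which proves both claims. ∎

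#### A.4.2. Proof of the main theorem

**Step 1) Comparison with a spread network.** If $\delta=0$, put $\tilde w=\gamma$. Otherwise use Assumption 2 to choose $j$ with $b_j\ne0$. For small $\delta$, the intermediate value theorem gives $\tilde w=\gamma+te_j$ with $|t|\le C\delta$ and $\hat\Delta(\tilde w)=0$. In both cases $\|\tilde w\circ\nabla\hat\Delta(\tilde w)\|\le C\delta$.

By Lemma 2, every solution satisfies

$$\mathbb E\hat R(W)+\lambda P\le\hat R(\tilde w)+\frac CK+C\lambda\Big(\frac{\delta^2}K+\frac1{K^2}\Big). \tag{13}$$

For $\rho\le1$, multiplying by $\rho$ gives

$$KP\le\rho\big(\hat R(\tilde w)-\mathbb E\hat R(W)\big)+C(K^{-1}+\delta^2). \tag{14}$$

Since $\hat R\ge0$, it follows that $KP\le C(\rho+K^{-1}+\delta^2)$. Lemma 4 now proves (a).

**Step 2) The upper bound.** Suppose $\rho$, $1/K$ and $\delta$ are below a sufficiently small constant. Then the second part of Lemma 4 applies. By convexity,

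$$\hat R(\tilde w)-\mathbb E\hat R(W)\le C\|w-\tilde w\|\le C\big(\sqrt{\operatorname{Err}}+\delta\big).$$

Together with (14) and Lemma 4, this gives

$$\operatorname{Err}\le C\big(\rho\sqrt{\operatorname{Err}}+\rho\delta+K^{-1}+\delta^2\big).$$

Therefore $\operatorname{Err}\le C(\rho^2+K^{-1}+\delta^2)$.

If $\rho$ exceeds that small constant, the right side of (13) is bounded. Since $\hat R(z)\ge c\|z\|^2-C$, we get $\operatorname{Err}\le C$. This proves (b).

**Step 3) The lower bound.** Either $\|w-\gamma\|\ge\|\gamma\|/2$, or (6) gives $V\ge c/K$. Thus every feasible network has $\operatorname{Err}\ge c/K$.

Put $r=\min\{1,\rho\}$. The points in (10) satisfy $\Delta(w^{(t)})=0$ and $\|w^{(t)}\circ\nabla\Delta(w^{(t)})\|\le Ct$. Comparing with their spread networks shows that every solution has

$$\mathbb ER(W)\le\sigma^2-t+C\Big(\frac{t^2}r+\frac1{Kr}\Big).$$

Take $t$ to be a sufficiently small constant multiple of $r$. By (11),

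$$\|w-\gamma\|\ge cr-\frac C{Kr}.$$

If $Kr^2$ exceeds a sufficiently large constant, this gives $\operatorname{Err}\ge cr^2$. Otherwise $\operatorname{Err}\ge c/K\ge cr^2$ already holds. This proves (c). ∎

### A.5. Proof of Theorem 2

In this model,

$$\Delta(w)=\sum_{j\text{ spurious}}g_jw_j^2,\qquad R(w)=\sigma^2-2\sigma^2\mathbf 1^\top w_s+(w-\gamma)^\top\Sigma(w-\gamma), \tag{15}$$

where $\Sigma=(\Sigma^1+\Sigma^2)/2$. This matrix consists of a fixed positive definite block and an identity block. Hence $\Sigma\succeq cI$, uniformly in $d_r$. By the definition of $\delta$,

$$|\hat R(w)-R(w)|\le\delta(1+\|w\|_1)^2,\qquad|\partial_j\hat\Delta(w)-\partial_j\Delta(w)|\le2\delta(1+\|w\|_1). \tag{16}$$

Again write $P=\mathbb E\,\hat\Delta(W)^2$. We apply Lemma 2 only on the first $d_0$ coordinates, so its constants do not depend on $d_r$.

**Step 1) A basic inequality.** The spread network at $\gamma$ has $\Delta(W)=0$ for every mask. If $\delta>0$, apply Lemma 2 to $(\hat\Delta-\Delta)/\delta$. In all cases its empirical penalty is at most $C\delta^2$. Since $\delta\le c/K$, every solution satisfies

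$$\mathbb E\hat R(W)+\lambda P\le\sigma^2+C(K^{-1}+\lambda\delta^2).$$

Moreover,

$$\mathbb E\hat R(W)=\hat R(w)+\sum_j\hat\Sigma_{jj}V_j\ge\hat R(w)+cV .$$

Hence $V\le C$. By (6) and (16), $\hat R(w)\ge R(w)-2\delta(1+KV/\eta)$. The term involving $V$ can be absorbed when $K\delta$ is small. Using (15), we conclude that

$$c\operatorname{Err}+\lambda P\le C\big(\|w_s\|+K^{-1}+\lambda\delta^2\big). \tag{17}$$

**Step 2) Bounding the spurious coefficients.** Put $\zeta=(KP)^{1/4}+\delta\sqrt K$. Fix a spurious coordinate $j$, for which $|\hat G_{jj}|\ge c$. Among its weights, delete one of largest variance, and call it $*$.

As in (12), $P\ge cV_jV_j'$, so $V_j'\le C\sqrt P$. Equations (7) and (9) give

$$|w_j'\,\partial_j\hat\Delta(w')|\le C\sqrt{KP}.$$

By (6), $\|w'\|_1\le C\sqrt K$. Hence (16) gives $|\partial_j\hat\Delta(w')-2g_jw_j'|\le C\delta\sqrt K$. These two bounds imply

$$|w_j'|+|\partial_j\hat\Delta(w')|\le C\zeta .$$

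It remains to bound the deleted weight. Since $w=w'+s_*a_*e_j$, its coefficient in Lemma 1 is $z_*=\partial_j\hat\Delta(w')+\hat G_{jj}a_*$. Thus either $|a_*|\le C\zeta$ or $|z_*|\ge c|a_*|$. In the latter case, $\nu_*z_*^2\le P$ gives $s_*a_*^4\le CP$, and so $s_*|a_*|\le CP^{1/4}$. In both cases $|w_j|\le C\zeta$.

By Young's inequality, for every $\varepsilon>0$,

$$(KP)^{1/4}=\rho^{1/4}(\lambda P)^{1/4}\le\varepsilon\lambda P+C_\varepsilon\rho^{1/3},\qquad \delta\sqrt K\le\rho+\lambda\delta^2 .$$

Substitute $\|w_s\|\le C\zeta$ into (17) and take $\varepsilon$ small. This bounds $\operatorname{Err}+\lambda P$ by $C(K^{-1}+\rho^{1/3}+\lambda\delta^2)$. The same bound then follows for $\zeta$, and hence for $\|w_s\|$.

**Step 3) The lower bounds.** Let $\delta=0$ and $g_j>0>g_k$. Put $u=g_j^{-1/2}e_j+(-g_k)^{-1/2}e_k$. For small $t>0$, (15) gives

$$\Delta(\gamma+tu)=0,\qquad R(\gamma+tu)\le\sigma^2-ct .$$

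In the spread network at $\gamma+tu$, the spurious coordinates of $W$ are proportional to $t$. Its penalty is therefore $t^4$ times the penalty at $t=1$, and so is at most $Ct^4/K$ by Lemma 2. Every solution thus has

$$R(w)\le\sigma^2-ct+Ct^4/\rho+C/K .$$

Take $t$ to be a small constant multiple of $\rho^{1/3}$, and use $R(w)\ge\sigma^2-C\|w_s\|$. This proves the first lower bound.

Without the cap, $\gamma+tu$ can be realized deterministically with zero penalty. A fixed small $t$ then gives the second lower bound. ∎

### A.6. Proof of Theorem 3

Constants here may also depend on the architecture and on $B$.

**(a)** The hypotheses imply $K\to\infty$. Every feasible network has $\|w\|_1\le B$.

For a fixed coordinate $j$, the variables $\sqrt K\,a_{kj}(m_{kj}-s_{kj})/B$ are independent, centered and bounded by one. Their variances sum to at most one. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ therefore gives

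$$\mathbb E\exp\big(\pm\sqrt K(W_j-w_j)/B\big)\le e .$$

Hence $\mathbb E\|W-w\|^r\le C_rK^{-r/2}$ for every $r\ge1$.

The Hessians of $R$ and $\Delta$ grow at most polynomially. The remainders in their first-order Taylor expansions at $w$ thus have $L^2$ norm at most $C/K$. With $P=\mathbb E\,\Delta(W)^2$, we obtain

$$|\mathbb ER(W)-R(w)|\le\frac CK,\qquad\bigg|\sqrt P-\Big(\Delta(w)^2+\sum_jV_j\,\big(\partial_j\Delta(w)\big)^2\Big)^{1/2}\bigg|\le\frac CK. \tag{18}$$

For comparison, take $a_{kj}=\operatorname{sign}(\theta_j^*)B/K$ and $s_{kj}=K|\theta_j^*|/(BM)$. This network is feasible and has mean $\theta^*$, with $V_j=0$ outside $\operatorname{supp}\theta^*$. For $j\in\operatorname{supp}\theta^*$, the function $\partial_jf_{\theta^*}$ depends only on $x_S$, so

$$\partial_jR^e(\theta^*)=-2\,\mathbb E^e[\epsilon\,\partial_jf_{\theta^*}(x)]=0 .$$

Also $\Delta(\theta^*)=0$. By (18), the objective of this network is at most $\sigma^2+C/K+C\lambda/K^2$.

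Solutions therefore satisfy $R(w)+\lambda P\le\sigma^2+o(1)$, and in particular $KP\to0$. By (6) and (18),

$$K\Delta(w)^2+\eta\|w\circ\nabla\Delta(w)\|^2\le2KP+C/K\to0 .$$

Every limit point $\theta$ of the bounded sequence $w$ is thus a critical zero with $R(\theta)\le\sigma^2$. Since the environments are identifying, $f_\theta=f_{\theta^*}+\mu$ for a constant $\mu$. Then $R(\theta)=\sigma^2+\mu^2$, so $\mu=0$.

By compactness, $\sup_x|f_w(x)-f_{\theta^*}(x)|\to0$. The moment bounds and the polynomial growth of $\nabla_\theta f$ give $\mathbb E\sup_x|f_W(x)-f_w(x)|^2\le C/K$. This proves (a).

**(b)** Each $Q_l$ has noise with conditional mean zero and second moment $\sigma^2$. Mixing preserves both properties, so the new pair is in the model.

With $R^2$ denoting the original second risk, put

$$U_l(\theta)=\big(f_\theta(x^l)-f_{\theta^*}(x^l)\big)^2+\sigma^2-R^2(\theta).$$

The new second risk is $R^2+\sum_lt_lU_l$. It is smooth, because derivatives of each order of the $U_l$ are locally bounded uniformly in $l$.

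Fix $l$ and $A\subseteq\{1,\dots,p\}$, and condition on all $t_{l'}$ with $l'\ne l$. The new gap has the form $2\Delta=F-t_lU_l$, where $F$ is smooth and does not depend on $t_l$. If $\theta$ is a critical zero with support $A$ and $U_l(\theta)\ne0$, then

$$\frac F{U_l}(\theta)=t_l,\qquad\nabla_A\frac F{U_l}(\theta)=0 .$$

So $t_l$ is a critical value of $F/U_l$ on the open subset $\{U_l\ne0\}$ of $\mathbb R^A$.

Sard's theorem (1942) states that the critical values of a $C^\infty$ real function on an open subset of Euclidean space have Lebesgue measure zero. For $A=\varnothing$ there is at most one value. The event above therefore has probability zero.

Take the countable union over $l$ and $A$. Almost surely, every critical zero satisfies $U_l(\theta)=0$ for all $l$. Then $(f_\theta-f_{\theta^*})^2$ is constant on a dense subset of $\mathcal X$, and hence on $\mathcal X$. Since $\mathcal X$ is connected, $f_\theta-f_{\theta^*}$ is constant. ∎
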